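# One Two-Lane Layer Is Worth Exponentially Many ICNN Layers: Sharp Bounds for Shape Constrained Learning and Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the second lane of a Hyper Input Convex Neural Network (HyCNN) can gain over an input convex neural network (ICNN) in high dimension. The maximum of two $\ell_1$-norms on $\mathbb R^d$ is a HyCNN with two hidden layers and $2d+1$ neurons. We prove that an ICNN needs depth $e^{\Omega(d)}$ to approximate it on the unit ball with any fixed error below $1/4$, whatever its width, weights and activation functions. The threshold and the exponential order are optimal. More generally, for the maximum of $k>2^r$ norms and $L$ layers, of which $r$ after the first have two lanes, the best error is $\frac12(1-2^r/k)-\Theta(\sqrt{(\log L)/d})$. For Gaussian covariates, ICNNs with $e^{o(\sqrt d)}$ neurons predict the maximum of two quadratics no better than an additive model. We also construct optimal transport maps with HyCNN potentials for which ICNN gradients are hardly better than the zero map.

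## 1 Introduction

This paper proves a separation between HyCNNs and ICNNs which $(i)$ holds at constant accuracy, $(ii)$ cannot be removed by adding width or changing the activation function, and $(iii)$ identifies the gain from each two-lane layer.

**Convex architectures.** ICNNs (Amos et al., 2017) combine non-negative hidden weights with unconstrained skip connections from the input. They represent every maximum of finitely many affine functions, using one layer per function (Chen et al., 2019). Hundrieser, Kong and Schmidt-Hieber (2026) introduced HyCNNs, whose neurons take a hard or soft maximum of two such pre-activations, called lanes. They showed that approximating $x^2$ to accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ HyCNN neurons but $\Omega(\varepsilon^{-1/2})$ ReLU ICNN neurons. From this they inferred that ICNNs have difficulty forming the maximum of two functions.

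Their separation concerns the number of neurons at high accuracy. One sufficiently wide ICNN layer approximates $x^2$, and the strongest ICNN baselines in their experiments have quadratic terms built in. We ask how large the cost of a single maximum can be when these remedies are allowed.

**Earlier lower bounds.** Depth bounds for unlimited width are known for exact representation. Valerdi (2024) obtains them from indecomposable polytopes, including a logarithmic bound for the maximum of $n$ numbers with maxout gates. Gagneux et al. (2025) separate convex ReLU networks from ICNNs at depth two. Bakaev et al. (2026) show that the maximum of $n$ numbers has ICNN depth $n-1$, and that some depth-two ReLU network of size $O(L^2)$ is not an ICNN of depth $L$.

Closest to our approach is their theorem that *monotone* ReLU networks cannot approximate $\max(x_1,x_2)$. The obstruction is that such networks have order-preserving gradients, so they are supermodular. General ICNNs lack this property. We show that an averaged form of it survives in high dimension.

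Hertrich and Loho (2026) and Hertrich and Stargalla (2026) prove exponential bounds on the size of input convex networks. These bounds also hold for maxout gates, so they do not separate the two architectures.

**Contributions.** Our main tool is an inequality that compares the values of a network at flat and at sparse inputs (Proposition 3.1). It involves the depth and the number of two-lane layers, but neither widths nor weights. It determines the best error for the maximum of $k$ norms, including the order of the second term (Theorems 3.2 and 3.3). To our knowledge, this is the first exponential depth lower bound for approximation by ICNNs of unlimited width.

A second argument, based on the Hessian, gives the exact limiting risk of ICNNs in a Gaussian regression problem and locates the size at which they escape it (Theorem 3.5). Finally, we transfer the depth bound to optimal transport (Theorem 4.1).

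**Paper organization.** Section 2 defines the networks. Sections 3 and 4 state the results, and Section 5 discusses their scope. The longer proofs are in the supplementary material.

## 2 Networks with One-Lane and Two-Lane Layers

**Architecture.** Set $z_0=0$. Each hidden layer has one of the forms
$$z_{\ell+1}=\sigma(V_\ell z_\ell+W_\ell x+b_\ell),\qquad z_{\ell+1}=\bar\sigma_\tau\big(V^1_\ell z_\ell+W^1_\ell x+b^1_\ell,\;V^2_\ell z_\ell+W^2_\ell x+b^2_\ell\big),$$
and the output is $V_Lz_L+W_Lx+b_L$. The matrices $V$ are entrywise non-negative, and all other parameters are arbitrary.

In a *one-lane layer*, the first form, each neuron may have its own convex non-decreasing activation $\sigma:\mathbb R\to\mathbb R$. In the first hidden layer we require only convexity. In a *two-lane layer*, the second form, the gate is $\bar\sigma_0=\max$ or $\bar\sigma_\tau(a_1,a_2)=\tau\log(e^{a_1/\tau}+e^{a_2/\tau})$ with $\tau>0$.

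Let $\mathcal H(L,r)$ consist of all such networks, of any finite width, with at most $L$ hidden layers and at most $r$ two-lane layers after the first. Then $\mathcal H(L,0)$ contains all ICNNs of depth $L$, and $\mathcal H(L,L-1)$ contains all HyCNNs of depth $L$ with gates $\bar\sigma_\tau$. ICNNs with convex quadratic skip connections lie in $\mathcal H(L+1,0)$.

**Reduction to maxima.** Let $\mathcal C(0,r)$ be the affine functions. For $\ell\ge1$, let $\mathcal C(\ell,r)$ consist of the finite sums of functions $\max(f_1,f_2)$ such that either

- **(a)** $f_1\in\mathcal C(\ell-1,r)$ and $f_2$ is affine, or
- **(b)** $r\ge1$ and $f_1,f_2\in\mathcal C(\ell-1,r-1)$.

By induction, these are convex cones of convex functions, contain the affine functions, and increase with $\ell$ and $r$.

**Proposition 2.1.** *On any finite set of inputs, every $h\in\mathcal H(L,r)$ agrees with a function in $\mathcal C(L,r)$.*

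*Proof.* We replace the neurons layer by layer. An activation $\sigma$ is evaluated at finitely many points $t_1<\dots<t_n$. There it equals its linear interpolant $\sigma(t_1)+\sum_{m<n}c_m(s-t_m)_+$. All $c_m$ are non-negative, except possibly $c_1$ in the first layer, where that term can be replaced by an affine function of the input. This gives terms of type (a).

For a gate, write $\bar\sigma_\tau(a_1,a_2)=a_2+\psi(a_1-a_2)$, where $\psi$ is convex with slopes in $[0,1]$. Interpolate $\psi$ in the same way and put $c_n=1-\sum_{m<n}c_m\ge0$. On the given inputs, the gate equals $\psi(t_1)+\sum_{m\le n}c_m\max(a_1-t_m,a_2)$. These terms are of type (a) in the first layer and of type (b) afterwards. ∎

## 3 Approximation of Maxima

Let $k\ge2$ and $L\ge1$. For a matrix $X\in\mathbb R^{k\times d}$ with rows $x_1,\dots,x_k$, define
$$F_k(X)=\max_{i\le k}\|x_i\|_1,\qquad \mathcal E_k(L,r)=\inf_{h\in\mathcal H(L,r)}\ \sup_{F_k(X)\le1}|h(X)-F_k(X)|.$$
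The function $F_k$ is a maxout HyCNN with $1+\lceil\log_2k\rceil$ hidden layers. Throughout, we write
$$c=2^r,\qquad \eta=\sqrt{\frac{2\log(L+1)}{d}},\qquad \theta=1-(k+1)\eta .$$

**Limited expressivity of one-lane layers.** We use two kinds of random inputs. The *flat* matrix $U_i$ has independent uniform entries $\pm\theta/d$ in row $i$ and is zero elsewhere. The *sparse* matrix $Z$ has exactly one entry $\pm1$ in each row, with all positions and signs independent and uniform.

**Proposition 3.1.** *If $\theta>0$, then every $h\in\mathcal H(L,r)$ satisfies*
$$\sum_{i=1}^k\mathbb E\big[h(U_i)-h(0)\big]\le 2^r\,\mathbb E\big[h(Z)-h(0)\big].\tag{1}$$

For $h=F_k$, the two sides of (1) would be $k\theta$ and $2^r$. This leads to the lower bound.

**Theorem 3.2 (Lower Bound).** *If $2^r<k$, then*
$$\mathcal E_k(L,r)\ge\frac12\Big(1-\frac{2^r}{k}\Big)-\frac{k+1}{2}\sqrt{\frac{2\log(L+1)}{d}}.$$
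*For $\theta>0$, the same bound holds for the mean absolute error under a fixed mixture of the laws of $0,U_1,\dots,U_k,Z$.*

**Matching constructions.** Both terms in Theorem 3.2 are needed.

**Theorem 3.3 (Upper Bound).** *Let $2^r<k$. If $L\ge r+1$, then $\mathcal E_k(L,r)\le\frac12(1-2^r/k)$. If $L\ge r+1+k2^t$ for an integer $1\le t\le d$, then*
$$\mathcal E_k(L,r)\le\frac12\Big(1-\frac{2^r}{k}\Big)\Big(1-\frac12\sqrt{\frac td}\Big).$$
*For $t=d$, the error is zero.*

For fixed $k>2^r$, uniformly over $r+1+2k\le L\le2^d$, we thus obtain
$$\mathcal E_k(L,r)=\frac12\Big(1-\frac{2^r}{k}\Big)-\Theta\Big(\sqrt{\frac{\log L}{d}}\Big).$$
Each two-lane layer doubles the number of norms that a network can compare. Adding $e^{o(d)}$ one-lane layers has no effect in the limit.

For $k=2$ and $r=0$, an ICNN with error $\varepsilon<1/4$ must satisfy
$$L+1\ge\exp\big((1-4\varepsilon)^2d/72\big),$$
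although $F_2$ is a HyCNN with $2d+1$ neurons and one ICNN layer achieves error $1/4$. Up to the constant in the exponent, no maxout HyCNN gives a larger separation. Indeed, one with $N$ neurons is a maximum of at most $2^N$ affine functions, one for each choice of lanes, and hence an ICNN of depth at most $2^N$.

If $k\to\infty$ and $k\eta\to0$, the best ICNN error tends to $1/2$, which is the error of a constant function. Taking $k=2^{r+1}$ and $d$ large separates HyCNNs of any two consecutive depths at any accuracy below $1/4$, regardless of width.

**Remark 3.4 (Idea behind Proposition 3.1).** Inequality (1) is linear in $h$, so sums over neurons can be treated term by term, and width plays no role. Each maximum splits the flat inputs into two sets. Along a path through $L$ layers, this creates at most $L+1$ cells. The cell containing a flat input therefore reveals little about most of its $d$ signs. We match the bias of each cell using a small fraction of the sparse inputs, and keep the rest available for all $k$ rows at once. Only a two-lane neuron forces us to share this remainder between two subnetworks.

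**Gaussian covariates.** The preceding bounds use sparse inputs. For the number of neurons, a separation also holds under a standard regression design. Let $X,Y\sim\mathcal N(0,I_d)$ be independent and put
$$q(x,y)=\max(\|x\|_2^2,\|y\|_2^2),\qquad \mathcal R_d(N)=\inf_h\frac{\mathbb E\,(h(X,Y)-q(X,Y))^2}{\operatorname{Var}q(X,Y)}.$$
The infimum is over networks of any depth with only one-lane layers and at most $N$ neurons.

**Theorem 3.5 (Gaussian Regression).** *Let $N_d\ge2d+2$. As $d\to\infty$,*
$$\mathcal R_d(N_d)\longrightarrow\begin{cases}\dfrac{\pi/3+1-\sqrt3}{\pi-1}\approx0.147,&\text{if }(\log N_d)/\sqrt d\to0,\\[2mm]0,&\text{if }(\log N_d)/\sqrt d\to\infty.\end{cases}$$

The first limit is the limiting risk of the best additive model $g_1(x)+g_2(y)$. In contrast, HyCNNs with $2d+1$ neurons and any $\tau>0$ attain arbitrarily small risk. This is because $2\tau\delta^{-2}(\bar\sigma_\tau(\delta s,-\delta s)-\tau\log2)$ lies in $[0,s^2]$ and tends to $s^2$ as $\delta\to0$, while a rescaled gate approximates the maximum uniformly.

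## 4 Application: Optimal Transport Maps

Neural optimal transport (OT) methods estimate the OT map for squared Euclidean cost by the gradient of a convex network (Makkuva et al., 2020). The error is measured in $L^2(P)$, where $P$ is the source distribution. Consider the smooth potential
$$\phi(X)=\log\sum_{i=1}^k\prod_{j=1}^d\big(e^{X_{ij}}+e^{-X_{ij}}\big).$$
It is a HyCNN with gate $\bar\sigma_1$, width $kd$ and $1+\lceil\log_2k\rceil$ hidden layers.

**Theorem 4.1 (OT Map Approximation).** *Suppose that $k\theta>2^r$. There are compactly supported, absolutely continuous probability measures $P,Q$ on $\mathbb R^{k\times d}$ whose OT map is $\nabla\phi$, such that every $h\in\mathcal H(L,r)$ satisfies*
$$\|\nabla h-\nabla\phi\|_{L^2(P)}\ge\frac{k\theta-2^r}{k+2^r}\,\|\nabla\phi\|_{L^2(P)}.$$

For $k=2$ and ICNNs of depth $e^{o(d)}$, the relative error is at least $1/3-o(1)$. If $k$ tends to infinity sufficiently slowly, the bound tends to one, which is the relative error of the zero map. These bounds apply to every training method and sample size.

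## 5 Discussion and Limitations

The advantage of a second lane persists after ICNNs are given quadratic terms, smooth activations and unlimited width. It appears when the target switches between high-dimensional convex functions that are individually easy to represent.

Our bounds are informative for large $d$, and the constants are too weak to explain experiments in dimension $50$. Theorem 3.5 concerns size. We do not know whether a comparable depth bound holds for Gaussian covariates. The source distribution in Theorem 4.1 is concentrated near finitely many segments. Finally, we cover the maxout and log-sum-exp gates, but not arbitrary convex gates of two arguments.

# Supplementary Material

Appendices A.1 and A.2 prove the depth lower bound. Appendices A.3–A.5 treat the constructions, Gaussian regression and optimal transport.

## A Proofs

### A.1 Technical lemmas

Assume $\theta>0$. We will use
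$$\theta\le(1-\eta)^{k+1},\qquad\theta(1+k\eta)\le1-\eta.\tag{2}$$

Let $E_{ij}$ denote the matrix units. Index the flat inputs by $\Omega=[k]\times\{\pm1\}^d$, writing $u(i,s)=\frac\theta d\sum_js_jE_{ij}$. For $A\subseteq\Omega$, define its masses and biases by
$$m_i(A)=2^{-d}\sum_{s:(i,s)\in A}1,\qquad m(A)=\sum_im_i(A),\qquad a_{ij}(A)=2^{-d}\sum_{s:(i,s)\in A}s_j.$$
Note that $|a_{ij}(A)|\le m_i(A)$.

All partitions of $\Omega$ below have at most $L+1$ cells, which may be empty. For a partition $\mathcal P$, put
$$\lambda_{ij}=1-\sum_{A\in\mathcal P}|a_{ij}(A)|=\sum_{A\in\mathcal P}\big(m_i(A)-|a_{ij}(A)|\big)\in[0,1],\tag{3}$$
and let $\bar\lambda_i=d^{-1}\sum_j\lambda_{ij}$ and $\Lambda=\prod_i\bar\lambda_i$.

**Lemma A.1.** *For every row $i$, we have $\bar\lambda_i\ge1-\eta$.*

*Proof.* For each cell $A$, choose $t(A)\in\{\pm1\}^d$ with $t_j(A)a_{ij}(A)=|a_{ij}(A)|$. For a uniform sign vector $s$,
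$$d(1-\bar\lambda_i)=\sum_{A\in\mathcal P}\mathbb E\big[\mathbf 1\{(i,s)\in A\}\langle s,t(A)\rangle\big]\le\mathbb E\max_{A\in\mathcal P}\langle s,t(A)\rangle.$$
Since $\mathbb Ee^{\beta\langle s,t(A)\rangle}\le e^{\beta^2d/2}$, Jensen's inequality bounds the right side by $\beta^{-1}\log(L+1)+\beta d/2$ for every $\beta>0$. For $\beta=\eta$, this equals $d\eta$. ∎

For a convex function $h$, write $h^\circ=h-h(0)$ and set
$$M_{ij}=\frac{h^\circ(E_{ij})+h^\circ(-E_{ij})}2,\qquad D_{ij}=\frac{h^\circ(E_{ij})-h^\circ(-E_{ij})}2.$$
For $\mathbf j=(j_1,\dots,j_k)\in[d]^k$, let $M(\mathbf j)$ be the average of $h^\circ(\sum_i\pm E_{ij_i})$ over all $2^k$ signs. By Jensen's inequality,
$$M(\mathbf j)\ge M_{ij_i}\ge0\qquad\text{for every }i.\tag{4}$$

We use three linear functionals:
$$S_A(h)=2^{-d}\sum_{\omega\in A}h^\circ(u(\omega)),\qquad T_{\mathcal P}(h)=d^{-k}\sum_{\mathbf j}\Big(\prod_i\lambda_{ij_i}\Big)M(\mathbf j),$$
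$$R_A(h)=\frac\theta d\sum_{i,j}|a_{ij}(A)|\,h^\circ\big(\operatorname{sign}(a_{ij}(A))E_{ij}\big)=\frac\theta d\sum_{i,j}\big(|a_{ij}(A)|M_{ij}+a_{ij}(A)D_{ij}\big).$$
Each integrates $h^\circ$ against a non-negative measure. The total masses of these measures are $m(A)$, $\Lambda$ and $p(A):=\frac\theta d\sum_{i,j}|a_{ij}(A)|$, respectively. For $A\in\mathcal P$, Lemma A.1 and $|a_{ij}(A)|\le m_i(A)$ give
$$p(A)\le\min\{m(A),\theta k\eta\}.\tag{5}$$
If $h$ is affine, then $S_A(h)=R_A(h)$ and $T_{\mathcal P}(h)=0$.

The next lemma says that the decrease of $T$ pays for the new biases created by a split.

**Lemma A.2 (Splitting a cell).** *Let $\mathcal P'$ arise from $\mathcal P$ by splitting $A$ into $A_1,A_2$. For every convex $h$ and $\kappa\ge1$,*
$$R_{A_1}(h)+R_{A_2}(h)+\kappa T_{\mathcal P'}(h)\le R_A(h)+\kappa T_{\mathcal P}(h).$$

*Proof.* Use primes for quantities associated with $\mathcal P'$. Since $a_{ij}$ is additive,
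$$\lambda_{ij}-\lambda'_{ij}=|a_{ij}(A_1)|+|a_{ij}(A_2)|-|a_{ij}(A)|\ge0,$$
and
$$R_{A_1}(h)+R_{A_2}(h)-R_A(h)=\frac\theta d\sum_{i,j}(\lambda_{ij}-\lambda'_{ij})M_{ij}.$$
Expanding the product gives
$$\prod_i\lambda_{ij_i}-\prod_i\lambda'_{ij_i}\ge\sum_i(\lambda_{ij_i}-\lambda'_{ij_i})\prod_{l\ne i}\lambda'_{lj_l}.$$
Multiply by $M(\mathbf j)$ and average over $\mathbf j$. By (4) and Lemma A.1,
$$T_{\mathcal P}(h)-T_{\mathcal P'}(h)\ge\frac{(1-\eta)^{k-1}}d\sum_{i,j}(\lambda_{ij}-\lambda'_{ij})M_{ij}.$$
The claim follows from (2). ∎

For cells of small mass, convexity alone gives the inequality we need. The set inequality in the following proof resembles the feasibility condition of Border (1991).

**Lemma A.3 (Small cells).** *Let $A\in\mathcal P$, $\kappa\ge1$ and $m(A)\le p(A)+\kappa\Lambda$. Then every convex $h$ satisfies*
$$S_A(h)\le R_A(h)+\kappa T_{\mathcal P}(h).$$

*Proof.* The point $u(i,s)$ is a convex combination of $0$ and the points $s_jE_{ij}$. Hence $h^\circ(u(i,s))\le\frac\theta d\sum_j(M_{ij}+s_jD_{ij})$, and
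$$S_A(h)-R_A(h)\le\frac\theta d\sum_{i,j}\big(m_i(A)-|a_{ij}(A)|\big)M_{ij}.$$
By (3) and (4), it suffices to prove that every non-negative array $(M_{ij})$ satisfies
$$\frac\theta d\sum_{i,j}\min\{m_i(A),\lambda_{ij}\}M_{ij}\le\kappa d^{-k}\sum_{\mathbf j}\Big(\prod_i\lambda_{ij_i}\Big)\max_iM_{ij_i}.\tag{6}$$

By integrating over level sets, we may assume that $M_{ij}=\mathbf 1\{j\in J_i\}$ for sets $J_i\subseteq[d]$. Put $y_i=d^{-1}\sum_{j\in J_i}\lambda_{ij}$, relabel the rows so that $y_1$ is largest, and let
$$\mu=\min\Big\{\sum_iy_i,\;y_1+\eta\Big\}.$$
Lemma A.1 gives $|J_i|/d\le y_i+\eta\le y_1+\eta$. Thus the left side of (6) is at most
$$\theta\min\Big\{\sum_iy_i,\;m(A)(y_1+\eta)\Big\}\le\theta\max\{1,m(A)\}\,\mu.$$
The right side equals
$$\kappa\Big(\prod_i\bar\lambda_i-\prod_i(\bar\lambda_i-y_i)\Big)\ge\kappa\Lambda\Big(1-\prod_i(1-y_i)\Big).$$

We claim that $1-\prod_i(1-y_i)\ge(1-\eta)\mu$. If $\prod_{i\ge2}(1-y_i)\ge1-\eta$, then
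$$1-\prod_i(1-y_i)=\sum_iy_i\prod_{l>i}(1-y_l)\ge(1-\eta)\sum_iy_i.$$
Otherwise,
$$1-\prod_i(1-y_i)\ge1-(1-y_1)(1-\eta)\ge(1-\eta)(y_1+\eta).$$

It remains to check that $\theta\max\{1,m(A)\}\le\kappa\Lambda(1-\eta)$. Lemma A.1 and (2) give $\theta\le\Lambda(1-\eta)$. By (5) and the hypothesis, $m(A)\le\theta k\eta+\kappa\Lambda\le\kappa\Lambda(1+k\eta)$. The second inequality in (2) finishes the proof. ∎

### A.2 Proofs for limited expressivity

*Proof of Proposition 3.1.* We prove the following statement by induction on $\ell=0,\dots,L$, simultaneously for all $r$. If $h\in\mathcal C(\ell,r)$, the partition $\mathcal P$ has at most $L+1-\ell$ cells, and $A\in\mathcal P$, then
$$S_A(h)\le R_A(h)+2^rT_{\mathcal P}(h).\tag{7}$$
For $\ell=L$ and $\mathcal P=\{\Omega\}$, all biases vanish and all $\lambda_{ij}$ equal one. Then (7) is (1), which extends to $\mathcal H(L,r)$ by Proposition 2.1.

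For $\ell=0$, the function $h$ is affine and (7) is an equality. Let $\ell\ge1$. By linearity, we may assume that $h=\max(f_1,f_2)$. Split $A$ into $A_1,A_2$ so that $h(u(\omega))=f_n(u(\omega))$ for $\omega\in A_n$. The resulting partition $\mathcal P'$ has at most $L+1-(\ell-1)$ cells. Put
$$(\kappa_1,\kappa_2)=\begin{cases}(2^r,0)&\text{in case (a)},\\(2^{r-1},2^{r-1})&\text{in case (b)}.\end{cases}$$
The induction hypothesis, or the identity for affine functions when $\kappa_n=0$, yields
$$S_{A_n}(f_n)\le R_{A_n}(f_n)+\kappa_nT_{\mathcal P'}(f_n),\qquad n=1,2.\tag{8}$$

We show that (8) remains true with $h$ in place of $f_n$. Let $\nu_n$ be the measure representing its right side. Its mass is $|\nu_n|=p(A_n)+\kappa_n\Lambda'$.

If $|\nu_n|>m(A_n)$, then $\kappa_n\ne0$ by (5). Hence $\kappa_n\ge1$, and Lemma A.3 applies to $h$, $A_n$ and $\mathcal P'$.

If $|\nu_n|\le m(A_n)$, rewrite (8) as
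$$2^{-d}\sum_{\omega\in A_n}f_n(u(\omega))\le\int f_n\,d\nu_n+\big(m(A_n)-|\nu_n|\big)f_n(0).$$
Replacing $f_n$ by $h\ge f_n$ leaves the left side unchanged and cannot decrease the right side.

Adding the two inequalities for $h$ and applying Lemma A.2 gives
$$S_A(h)\le R_{A_1}(h)+R_{A_2}(h)+2^rT_{\mathcal P'}(h)\le R_A(h)+2^rT_{\mathcal P}(h).\qquad∎$$

*Proof of Theorem 3.2.* The asserted bound equals $(k\theta-c)/(2k)$, so we may assume $\theta>0$. Let $e=F_k-h$. Since $F_k(U_i)=\theta$, $F_k(Z)=1$ and $F_k(0)=0$, Proposition 3.1 gives
$$k\theta-c\le\sum_i\mathbb Ee(U_i)-c\,\mathbb Ee(Z)-(k-c)e(0)\le2k\int|e|\,d\nu.$$
Here $\nu=\frac1{2k}\big(\sum_i\operatorname{Law}(U_i)+c\operatorname{Law}(Z)+(k-c)\delta_0\big)$ is a probability measure on $\{F_k\le1\}$. ∎

### A.3 Proof of the matching upper bound

*Proof of Theorem 3.3.* For a set $B\subseteq[k]$ of size $c=2^r$, the function $F_B=\max_{i\in B}\|x_i\|_1$ belongs to $\mathcal H(r+1,r)$. A uniformly chosen $B$ contains a given maximizing row with probability $c/k$. The average $h$ of all $F_B$ therefore satisfies $\rho F_k\le h\le F_k$ with $\rho=c/k$. Whenever these inequalities hold, $h+(1-\rho)/2$ has error at most $(1-\rho)/2$ on $\{F_k\le1\}$. This proves the first claim.

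For the second, we use a standard blocking of coordinates. Partition $[d]$ into $t$ non-empty blocks $G$ of size at most $2d/t$. For $s\in\{\pm1\}^d$, let
$$g_s(x)=\sum_G\Big|\sum_{j\in G}s_jx_j\Big|\le\|x\|_1.$$
This is a maximum of $2^t$ linear functions. The Khinchin inequality $\mathbb E|\langle s,v\rangle|\ge\|v\|_2/\sqrt2$ (Szarek, 1976) and the Cauchy–Schwarz inequality give
$$\mathbb E_sg_s(x)\ge\frac1{\sqrt2}\sum_G\|x_G\|_2\ge\frac12\sqrt{\frac td}\,\|x\|_1.$$

Taking the maximum with a linear function $a$ costs one ReLU layer. Indeed, $\max(f,a)=(f-a)_++a$, and the last term is supplied by the next skip connection. Thus
$$h=\mathbb E_{B,s}\max\big\{F_B,g_s(x_1),\dots,g_s(x_k)\big\}$$
belongs to $\mathcal H(r+1+k2^t,r)$. It satisfies $\rho F_k\le h\le F_k$ with $\rho=\frac ck+\frac12(1-\frac ck)\sqrt{t/d}$, which gives the bound. For $t=d$, we have $g_s=\|\cdot\|_1$ and $h=F_k$. ∎

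### A.4 Proof for Gaussian covariates

**Lemma A.4.** *Let $p:\mathbb R^d\to\mathbb R$ be convex and differentiable, and let $t>0$. There is a unit vector $v$ such that*
$$\langle y,\nabla p(y)\rangle<-t\|\nabla p(y)\|_2\quad\Longrightarrow\quad\langle v,y\rangle\ge t.$$

*Proof.* For such a point $y$ and any $\|y'\|_2\le t$, convexity gives $p(y')\ge p(y)+\langle\nabla p(y),y'-y\rangle>p(y)$. Hence $y$ lies in the convex set $\{p<\min_{\|y'\|_2\le t}p(y')\}$. This set is disjoint from the ball of radius $t$. If it is non-empty, a separating hyperplane provides $v$. ∎

*Proof of Theorem 3.5.* Put
$$\xi=\frac{\|x\|_2^2-d}{\sqrt{2d}},\qquad\zeta=\frac{\|y\|_2^2-d}{\sqrt{2d}}.$$
By the formula for the $\chi^2$ density and Stirling's formula, the density of $\xi$ converges locally uniformly, with all derivatives, to the standard normal density $\varphi$. The fourth moments of $\xi$ are bounded. In particular, $\operatorname{Var}q/(2d)\to1-1/\pi$.

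In Steps 1–4, assume $\log N_d=o(\sqrt d)$ and replace $h$ by $(h-d)/\sqrt{2d}$, so that the target is $\max(\xi,\zeta)$. Consider networks $h=h_d$ whose mean squared errors converge along a subsequence to some $e_*<\infty$.

We only use their values on the compact set $K=\{\|x\|_2^2,\|y\|_2^2\le2d\}$. Mollifying the activations preserves convexity and monotonicity, and changes these values arbitrarily little. We may therefore assume that the activations are smooth and that $\mathbb E[h^2\mathbf 1_K]$ is bounded.

*Step 1: The Hessian.* Let $p_n$ be the pre-activation of neuron $n$, which is a convex function. Repeated use of $\nabla^2\sigma(p)=\sigma''(p)\nabla p\nabla p^\top+\sigma'(p)\nabla^2p$ gives
$$\nabla^2h=\sum_nc_n\nabla p_n\nabla p_n^\top$$
with functions $c_n\ge0$. The second term vanishes in the first layer, so monotonicity is not needed there.

Put $A_n=\langle x,\nabla_xp_n\rangle$ and $B_n=\langle y,\nabla_yp_n\rangle$. The radial second derivatives of $h$ are
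$$Q_{xx}=\sum_nc_nA_n^2,\qquad Q_{yy}=\sum_nc_nB_n^2,\qquad Q_{xy}=\sum_nc_nA_nB_n.$$
Moreover, $\Delta_yh=\sum_nc_n\|\nabla_yp_n\|_2^2$.

*Step 2: Negative radial derivatives are negligible.* Fix $0\le w\in C_c^\infty(\mathbb R^2)$ and let $W=w(\xi,\zeta)$. For large $d$, this function is supported in $K$. Constants below may depend on $w$ and on the bound for $\mathbb E[h^2\mathbf 1_K]$. With $\gamma$ the density of $Y$,
$$\gamma^{-1}\Delta_y(W\gamma)=\Delta_yW-2\langle y,\nabla_yW\rangle+(\|y\|_2^2-d)W=O(\sqrt d)\,\mathbf 1_K.$$
Integration by parts gives $\mathbb E[W\Delta_yh]=O(\sqrt d)$.

Let $t^2=4\log(d^2N_d)=o(\sqrt d)$. For a unit vector $v$, the function $\chi(y)=\exp(t(\langle v,y\rangle-t)/2)$ is at least one on $\{\langle v,y\rangle\ge t\}$. It satisfies $\mathbb E\chi(Y)^2=e^{-t^2/2}$ and $\gamma^{-1}\Delta_y(W\chi\gamma)=O(d)\chi\mathbf 1_K$. Hence, uniformly in $x$ and $v$,
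$$\mathbb E_Y\big[W\mathbf 1\{\langle v,Y\rangle\ge t\}\Delta_yh\big]\le\mathbb E_Y[W\chi\Delta_yh]\le Cd\,e^{-t^2/4}\big(\mathbb E_Y[h^2\mathbf 1_K]\big)^{1/2}.$$

For fixed $x$, apply Lemma A.4 to each $p_n(x,\cdot)$ to obtain unit vectors $v_n$. Writing $B_n^-$ for the negative part, we have on $K$
$$\sum_nc_n(B_n^-)^2\le t^2\Delta_yh+2d\sum_n\mathbf 1\{\langle v_n,y\rangle\ge t\}\Delta_yh.$$
Integrating first in $y$ and then in $x$ yields
$$\mathbb E\Big[W\sum_nc_n(B_n^-)^2\Big]\le Ct^2\sqrt d+Cd^2N_de^{-t^2/4}=o(d).\tag{9}$$
By symmetry, the same bound holds for $A_n^-$.

*Step 3: Every limit is supermodular.* Let $G_d(\xi,\zeta)$ be the conditional expectation of $h$ given $\xi,\zeta$, that is, its average over the two spheres. These functions are bounded in $L^2$ on every compact set. A subsequence converges weakly in $L^2_{\mathrm{loc}}$ to some $G$. By Jensen's inequality and weak lower semicontinuity,
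$$\|G-\max\|^2_{L^2(\varphi\otimes\varphi)}\le e_*.\tag{10}$$

Spherical averaging commutes with radial differentiation, and $\langle x,\nabla_x\xi\rangle=\sqrt{2d}+2\xi$. Therefore,
$$\mathbb E[Q_{xy}\mid\xi,\zeta]=(\sqrt{2d}+2\xi)(\sqrt{2d}+2\zeta)\,\partial_\xi\partial_\zeta G_d,$$
$$\mathbb E[Q_{xx}\mid\xi,\zeta]=(\sqrt{2d}+2\xi)^2\partial_\xi^2G_d+(\sqrt{2d}+2\xi)\,\partial_\xi G_d,$$
and similarly for $Q_{yy}$. Integration by parts shows that $\mathbb E[WQ_{xx}]$ and $\mathbb E[WQ_{yy}]$ are $O(d)$, and that
$$\frac{\mathbb E[WQ_{xy}]}{2d}\longrightarrow\int G\,\partial_\xi\partial_\zeta\big(w(\xi,\zeta)\varphi(\xi)\varphi(\zeta)\big)\,d\xi\,d\zeta.$$
Since $A_nB_n\ge-A_n^-|B_n|-|A_n|B_n^-$, the Cauchy–Schwarz inequality and (9) give $\mathbb E[WQ_{xy}]\ge-o(d)$. As $w$ was arbitrary, $\partial_\xi\partial_\zeta G\ge0$ in the sense of distributions.

*Step 4: The limiting risk.* Now let $\xi,\xi',\zeta,\zeta'$ be independent standard normal variables, and define
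$$\square g=g(\xi,\zeta)+g(\xi',\zeta')-g(\xi,\zeta')-g(\xi',\zeta).$$
Step 3 and mollification give $(\xi-\xi')(\zeta-\zeta')\,\square G\ge0$ almost surely. The reverse inequality holds for $\square\max$. Thus $|\square(G-\max)|\ge|\square\max|$.

For $g\in L^2(\varphi\otimes\varphi)$, the quantity $\frac14\mathbb E(\square g)^2$ is the squared distance of $g$ from the additive functions. Indeed, $\square$ annihilates additive functions, and its four terms are orthogonal when both conditional means of $g$ vanish. By (10),
$$e_*\ge\tfrac14\mathbb E\big(\square(G-\max)\big)^2\ge\tfrac14\mathbb E(\square\max)^2.$$
Using $\max(\xi,\zeta)=\frac12(\xi+\zeta+|\xi-\zeta|)$, the last quantity equals
$$\tfrac14\Big(\operatorname{Var}|\xi-\zeta|-2\operatorname{Cov}\big(|\xi-\zeta|,|\xi-\zeta'|\big)\Big)=\frac13+\frac{1-\sqrt3}{\pi}.$$
Here the variance is $2-4/\pi$ and the covariance is $1/3+(2\sqrt3-4)/\pi$. Dividing by $1-1/\pi$ gives the asserted lower bound.

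The best additive approximation is $g_0(\xi)+g_0(\zeta)-1/\sqrt\pi$, where $g_0(s)=\mathbb E\max(s,\zeta)$ is convex, non-decreasing and Lipschitz. As a function of $(x,y)$, it is a one-lane network with $2d$ squaring neurons and two neurons with activation $g_0$. By the central limit theorem and bounded fourth moments, it attains the bound in the limit.

*Step 5: Large networks.* Suppose that $(\log N_d)/\sqrt d\to\infty$, and put $n=\lfloor N_d/2\rfloor$. The maximum of $n$ independent standard normal variables has mean $\mu_n\asymp\sqrt{\log n}$ and variance $O(1/\log n)$; see Boucheron and Thomas (2012). Draw independent $v_1,\dots,v_n\sim\mathcal N(0,I_d)$ and set
$$\hat h(x,y)=\mu_n^{-1}\max_{l\le n}\max\{\langle v_l,x\rangle,\langle v_l,y\rangle\}.$$
This is a ReLU ICNN with at most $N_d$ neurons. Averaging over the $v_l$ shows that some choice satisfies $\mathbb E(\hat h-\sqrt q)^2=O(d/\log^2n)$.

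Finally, $q=2\sqrt d\sqrt q-d+(\sqrt q-\sqrt d)^2$ and $\mathbb E(\sqrt q-\sqrt d)^4=O(1)$. Hence the ICNN $2\sqrt d\,\hat h-d$ has mean squared error $O(d^2/\log^2n+1)=o(d)$. ∎

### A.5 Proof for optimal transport

*Proof of Theorem 4.1.* Put $w=1/(1+cd)$, and let $I$ be uniform on $[k]$. Define a pair of random matrices by
$$(\Gamma,\Psi)=\begin{cases}\big(U_I,\ \frac kwU_I\big)&\text{with probability }w,\\[1mm]\big(Z,\ -\frac c{1-w}Z\big)&\text{with probability }1-w.\end{cases}$$
Independently, let $t$ be uniform on $[0,R]$ and $\Xi$ uniform on the Euclidean ball of radius $\delta$ about the origin. Let $P$ be the law of $X=t\Gamma+\Xi$, and let $Q=(\nabla\phi)_\#P$.

The measure $P$ is absolutely continuous and compactly supported. The function $\phi$ is the log-sum-exp of the linear forms $\langle s,x_i\rangle$ with $s\in\{\pm1\}^d$, whose coefficient matrices affinely span $\mathbb R^{k\times d}$. Its Hessian is therefore positive definite, and $\nabla\phi$ is a diffeomorphism onto its image. Hence $Q$ is also absolutely continuous and compactly supported. Since $\phi$ is convex, $\nabla\phi$ is the OT map (Brenier, 1991).

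Let $h\in\mathcal H(L,r)$. By Fubini's theorem, for almost every $\Xi$ it is differentiable almost everywhere along each of the finitely many segments. Integrating in $t$ gives
$$R\,\mathbb E\langle\nabla h(X),\Psi\rangle=\sum_i\mathbb E\big[h(RU_i+\Xi)-h(\Xi)\big]-c\,\mathbb E\big[h(RZ+\Xi)-h(\Xi)\big]\le0.$$
The inequality is Proposition 3.1 applied to $h(R\,\cdot+\Xi)\in\mathcal H(L,r)$. By the Cauchy–Schwarz inequality,
$$\frac{\|\nabla h-\nabla\phi\|_{L^2(P)}}{\|\nabla\phi\|_{L^2(P)}}\ge\frac{\mathbb E\langle\nabla\phi(X),\Psi\rangle}{\big(\mathbb E\|\Psi\|_2^2\;\mathbb E\|\nabla\phi(X)\|_2^2\big)^{1/2}}.\tag{11}$$

The gradient $\nabla\phi$ is bounded and continuous. As $t\to\infty$, we have $\nabla\phi(tU_i)\to(d/\theta)U_i$ and $\nabla\phi(tZ)\to Z/k$. Letting first $\delta\to0$ and then $R\to\infty$ gives
$$\mathbb E\langle\nabla\phi(X),\Psi\rangle\to k\theta-c,\qquad\mathbb E\|\nabla\phi(X)\|_2^2\to wd+\frac{1-w}k=\frac{(1-w)(k+c)}{kc}.$$
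Also,
$$\mathbb E\|\Psi\|_2^2=\frac{k^2\theta^2}{wd}+\frac{c^2k}{1-w}=\frac{kc(k\theta^2+c)}{1-w}.$$
The right side of (11) does not depend on $h$ and tends to $(k\theta-c)/\sqrt{(k\theta^2+c)(k+c)}$. Since $\theta<1$, this limit exceeds $(k\theta-c)/(k+c)$. Suitable finite $R$ and positive $\delta$ therefore give the claim. ∎
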